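\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EP}{\mathbb{E}_{\PP}}
\newcommand{\EQ}{\mathbb{E}_{\QQ}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}

\title{Risk-Constrained Kelly with Parlays:\\
Sharp Limits of Support Invariance\\ and a Low-Edge Cap on Ticket Length}
\author{Claude}
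\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long proved that, on a single overround event, the drawdown surrogate
\[
\mathbb E\,W^{-\lambda}\le 1,\qquad \lambda>0,
\]
does not change which outcomes a bettor with constant relative risk aversion $\gamma$ backs. We determine how many independent overround events this theorem can accommodate when all parlays are offered at multiplicative prices. For logarithmic utility the answer is three: the support is preserved for every $\lambda$ in every market with at most three events, and for each $\lambda\ge20$ it changes in some market with four. For the CRRA family as a whole the answer is two.

We then identify what replaces invariance at small edges. Suppose that each event has one active outcome, that the total log-edge $\varepsilon$ is below a constant depending only on $(\gamma,\lambda)$, and that inactive outcomes miss the Kelly threshold by a factor of at least $1+\varepsilon^2$. For each $\gamma$ and all but countably many $\lambda>2\gamma-1$, the optimizer then buys exactly the Kelly tickets with at most $J(\gamma,\lambda)$ legs. The cap $J$ is finite, is given by an explicit recursion, and does not depend on the probabilities, the prices, or the number of events. For $\gamma=1$ and $\lambda=2$ it equals five.
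\end{abstract}

\section{Introduction}

Busseti, Ryu, and Boyd \cite{BRB} control the drawdowns of a Kelly gambler \cite{Kelly} by imposing the convex constraint $\mathbb E\,W^{-\lambda}\le1$ on one-period wealth. Long \cite[Theorem~4.1]{LongRisk} showed that, on one overround event with mutually exclusive outcomes, this constraint resizes the bets of a CRRA bettor without adding or removing any. The bets can therefore be selected before the risk limit is chosen.

Earlier work suggests that this should extend to independent events. When only singles are offered and cash is held, the support is selected event by event and does not depend on the utility \cite{LongSupport}; that paper credits the one-event statement to Smoczynski and Miles. When parlays are offered at multiplicative prices, Grant, Johnstone, and Kwon \cite{GJK08} showed that the Kelly bettor replicates sequential betting, and they later used a multiplicative structure for power utility \cite{GJK19}. Long \cite{LongParlay} gave the resulting support rule: the Kelly bettor buys a ticket exactly when each of its legs is active in its own event. The parlay strategy is known to depend on the utility \cite{GJK08}, but we know of no earlier description of its support under the risk constraint.

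We show that the extension holds for a few events and then fails. The mechanism lies in the scalar inner equation of \cite[Section~5]{LongRisk}. Regard its solution as a function $z_s$ of the log-edge. The candidate holding of a ticket with $j$ legs is then a $j$th finite difference of $z_s$. The one-event theorem needs only $z_s'>0$, whereas parlays test the higher derivatives, and one of these is negative whenever the constraint alters the solution.

The results, all for independent overround events with multiplicative parlay prices, are as follows.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item For logarithmic utility, support invariance holds with up to three events, for every $\lambda$ and any numbers of outcomes (Theorem~\ref{thm:three}). For each $\lambda\ge20$ it fails in some market of four two-way events (Theorem~\ref{thm:four}).
\item For all CRRA utilities, invariance holds with two events (Corollary~\ref{cor:two}). It can fail with three (Example~\ref{ex:doubles}).
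\item In low-edge markets with one active outcome per event and a margin on the others, and for generic $\lambda>2\gamma-1$, the constraint removes precisely the tickets with more than $J(\gamma,\lambda)$ legs (Theorem~\ref{thm:cap}). The statement is uniform in the number $m$ of events, so $O(m^J)$ of the $2^m$ Kelly tickets survive.
\item A pair $(\gamma,\lambda)$ preserves the support in every market only if the constraint never excludes the unconstrained optimizer (Proposition~\ref{prop:never}).
\end{enumerate}

Several of our tools are borrowed. The passage to a complete market with shadow prices is the standard device of constrained portfolio duality \cite{CK}. Sign conditions on the higher derivatives of an inverse marginal utility appear, for other purposes, in \cite{MSZ}. Testing an inequality for convex functions on hinge functions is classical.

Section~\ref{sec:model} reduces invariance to a finite-difference criterion. Section~\ref{sec:log} settles the logarithmic threshold. Section~\ref{sec:cap} proves the cap on ticket length, and Section~\ref{sec:examples} evaluates it in two cases.

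\section{Model and a finite-difference criterion}
\label{sec:model}

A \emph{market} consists of $m$ independent events with finitely many outcomes each. Outcome $i$ of event $\ell$ has probability $p_{\ell i}>0$, price $q_{\ell i}>0$, and score $L_{\ell i}=p_{\ell i}/q_{\ell i}$. Throughout, each event is overround and offers a favorable bet:
\[
\sum_i q_{\ell i}>1,\qquad \max_i L_{\ell i}>1 .
\]
Write $\PP$ for the law of the outcome vector $\omega$.

A \emph{ticket} $T$ is a set of legs $(\ell,i)$ from distinct events. One unit costs $q_T=\prod_{(\ell,i)\in T}q_{\ell i}$ and pays the indicator $\mathbf 1_T$ that all its legs win. The empty ticket is cash. Fix $\gamma,\lambda>0$, let $U_\gamma'(w)=w^{-\gamma}$, and put $\rho:=\lambda+1$. The problem is
\begin{equation}
\label{eq:primal}
\max_{y\ge0}\ \EP U_\gamma(W)
\quad\text{s.t.}\quad
W=\sum_T y_T\mathbf 1_T,\qquad \sum_Tq_Ty_T=1,\qquad \EP W^{-\lambda}\le1 .
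\end{equation}
For $m=1$ this is the program of \cite{LongRisk}.

The Kelly threshold of event $\ell$ is the unique $\tau_\ell\in(0,1)$ for which the numbers
\[
\tilde q_{\ell i}:=\min\{q_{\ell i},\,p_{\ell i}/\tau_\ell\}
\]
sum to one. A leg is \emph{active} if $L_{\ell i}>\tau_\ell$. Each event has an active outcome and, by the overround, an outcome with $L_{\ell i}<\tau_\ell$. Let $\QQ$ be the product of the laws $\tilde q_\ell$, and define the log-edges and their sum by
\[
\theta_{\ell i}:=\max\{0,\log(L_{\ell i}/\tau_\ell)\},\qquad \xi(\omega):=\sum_\ell\theta_{\ell\omega_\ell}.
\]
Then $d\PP/d\QQ=e^\xi/\EQ e^\xi$. Also $\QQ(T):=\EQ\mathbf 1_T\le q_T$, with equality exactly when all legs of $T$ satisfy $L_{\ell i}\ge\tau_\ell$.

\begin{definition}[Invariant markets]
The set $\K$ of \emph{Kelly tickets} consists of the tickets all of whose legs are active, including cash. A market is \emph{invariant} for $(\gamma,\lambda)$ if \eqref{eq:primal} has an optimizer with support exactly $\K$.
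\end{definition}

For $s\ge0$ define the real-analytic increasing function $z_s:\mathbb R\to(0,\infty)$ by
\begin{equation}
\label{eq:inner}
e^x h_s(z_s(x))=1,\qquad h_s(z):=\frac{z^{-\gamma}+sz^{-\rho}}{1+s}.
\end{equation}
This is the inner equation of \cite{LongRisk}, and $z_s(0)=1$. Writing $z=z_s$, we find that
\[
t:=\frac{z'}{z}=\frac{z^{-\gamma}+sz^{-\rho}}{\gamma z^{-\gamma}+\rho sz^{-\rho}}
\]
lies between $1/\rho$ and $1/\gamma$. A further differentiation gives
\begin{equation}
\label{eq:ode}
t'=v(t)\ge0,\qquad v(t):=t(1-\gamma t)(\rho t-1).
\end{equation}
Hence $z^{(j)}=zP_j(t)$, where
\begin{equation}
\label{eq:rec}
P_0=1,\qquad P_{j+1}=tP_j+vP_j'.
\end{equation}
In particular $P_1=t$, $P_2=t^2+v$, and $P_3=t^3+v\,(3t+v')$.

The \emph{relaxed problem} maximizes $\EP U_\gamma(W)$ over all positive $W$ with $\EQ W\le1$ and $\EP W^{-\lambda}\le1$. Every wealth profile feasible in \eqref{eq:primal} satisfies these constraints.

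\begin{lemma}[Relaxed optimizer]
\label{lem:relaxed}
The relaxed problem has a unique optimizer. It has the form
\[
W^\circ=c_0z_s(\xi),\qquad c_0=1/\EQ z_s(\xi),
\]
for some $s\ge0$, and the risk constraint is tight if $s>0$. Conversely, a profile of this form for which the risk constraint is tight is optimal. Without the risk constraint, the optimizer is given by $s=0$.
\end{lemma}

\begin{proof}
The feasible set is compact and convex and the objective is strictly concave, so there is a unique optimizer. It has $\EQ W=1$, since otherwise it could be scaled up. Let $K=d\PP/d\QQ$. The profile $1+u(K-\EQ K)$ has $\QQ$-mean $1$ and $\PP$-mean $1+u\Var_\QQ K$, so it satisfies the risk constraint strictly for small $u>0$. The KKT conditions are therefore necessary and sufficient. Stationarity reads
\begin{equation}
\label{eq:kkt}
W^{-\gamma}+\eta\lambda W^{-\rho}=\nu\,\frac{d\QQ}{d\PP},\qquad \eta\ge0 .
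\end{equation}
If $c_0$ is the value of $W$ on $\{\xi=0\}$, this is \eqref{eq:inner} for $W/c_0$ with $s=\eta\lambda c_0^{\gamma-\rho}$. The remaining claims follow from complementary slackness and sufficiency.
\end{proof}

Let $\Delta_\theta f(x)=f(x+\theta)-f(x)$. With $s$ as in Lemma~\ref{lem:relaxed}, put
\[
D_T:=\Bigl(\prod_{(\ell,i)\in T}\Delta_{\theta_{\ell i}}\Bigr)z_s(0),\qquad T\in\K .
\]

\begin{proposition}[Finite-difference criterion]
\label{prop:criterion}
A market is invariant if and only if $D_T>0$ for all $T\in\K$. In that case the optimizer is unique, and $y_T=c_0D_T$ on $\K$.
\end{proposition}

\begin{proof}
Inclusion--exclusion gives $W^\circ=\sum_{T\in\K}c_0D_T\mathbf 1_T$, and these holdings cost $\EQ W^\circ=1$. If they are positive, they solve \eqref{eq:primal}. Any optimizer then has wealth $W^\circ$, and so uses only tickets with $\QQ(T)=q_T$. The indicators of those tickets are linearly independent, because each event has an outcome that none of them uses. This gives uniqueness.

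Conversely, suppose an optimizer $y$ has support $\K$. A short step from $y$ toward $(c_0D_T)_{T\in\K}$ is feasible, and it increases the objective unless the wealth of $y$ is $W^\circ$. By linear independence, $c_0D_T=y_T>0$.
\end{proof}

\begin{corollary}[Two events]
\label{cor:two}
Without the risk constraint, the CRRA optimizer has support $\K$ in every market. With the constraint, every market with $m\le2$ is invariant for all $\gamma,\lambda>0$.
\end{corollary}

\begin{proof}
For $|T|=j\ge1$, the number $D_T$ is an integral of $z_s^{(j)}$ against a nonzero positive measure. All derivatives of $z_0(x)=e^{x/\gamma}$ are positive, so the proof of Proposition~\ref{prop:criterion} gives the first claim. For general $s$, we have $P_1,P_2>0$ by \eqref{eq:ode}.
\end{proof}

\section{Logarithmic utility: three events but not four}
\label{sec:log}

In this section $\gamma=1$. Third differences are delicate because $z_s'''$ changes sign when $\lambda$ is large. As $\lambda\to\infty$, the function $z_s(x)$ tends to $\max\{1,e^x/(1+s)\}$. The third difference of this limit at $0$, with all steps equal to $\log(1+s)$, is $s(s-1)$. A proof must therefore use a lower bound on the calibrated value of $s$, and the following bound is just enough in the limit.

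\begin{lemma}[Calibration gap]
\label{lem:gap}
Let $\lambda>1$. The parameter in Lemma~\ref{lem:relaxed} satisfies either $s=0$ or
\[
s>s_0:=\frac{\lambda-1}{\lambda+1}.
\]
\end{lemma}

\begin{proof}
Suppose $s>0$ and let $Y=(W^\circ)^{-\lambda}$. Then $Y$ is nonconstant, $\EP Y=1$, and $Y\le c_0^{-\lambda}$. Multiplying \eqref{eq:kkt} by $W^\circ$ and taking $\PP$-expectations gives $\nu=1+\eta\lambda$. Taking expectations in \eqref{eq:kkt} itself then gives $\EP\varphi(Y)=\varphi(1)$, where $\varphi(u)=u^{1/\lambda}+\eta\lambda u^{\rho/\lambda}$. Now
\[
\varphi''(u)=\lambda^{-2}u^{1/\lambda-2}\bigl(\rho\eta\lambda u-(\lambda-1)\bigr).
\]
If $s=\eta\lambda c_0^{-\lambda}\le s_0$, then $\varphi$ is strictly concave on $(0,c_0^{-\lambda}]$, contradicting Jensen's inequality.
\end{proof}

The next lemma gives nonnegative third differences without a global sign condition on a third derivative. Its notation is local.

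\begin{lemma}[A three-factor inequality]
\label{lem:hinge}
Let $f\in C^2[1,\infty)$ be nondecreasing and convex. Suppose that $f''$ is nondecreasing on $[1,2]$ and that
\begin{equation}
\label{eq:moment}
\tfrac13f'(1)+\int_1^{13/5}(k-2)f''(k)\,dk\ge0 .
\end{equation}
Then, for all $a,b,c>1$,
\[
\Lambda f:=f(abc)-f(ab)-f(ac)-f(bc)+f(a)+f(b)+f(c)-f(1)\ge0 .
\]
\end{lemma}

\begin{proof}
Assume $a\le b\le c$. Put $\alpha=a-1$, $\beta=b-1$, $\delta=c-1$, $n=\alpha\beta$, and $\Pi=\alpha\beta\delta$. Write $[u]_w=\min\{u_+,w\}$. Taylor's formula gives
\[
\Lambda f=f'(1)\Pi+\int_1^\infty H(k)f''(k)\,dk,
\]
where $H(k)$ is the value of $\Lambda$ on the hinge $r\mapsto(r-k)_+$. Explicitly,
\begin{equation}
\label{eq:H}
H(k)=\Pi-\alpha+(a-k)_++[k-b]_{\alpha b}+[k-c]_{\alpha c}-[k-bc]_{\alpha bc}.
\end{equation}
Thus $H(k)=\Pi+1-k$ on $[1,a]$. For $k\ge a$,
\[
H(k)=\min\{G(k),(abc-k)_+\},\qquad G(k):=\Pi-\alpha+[k-b]_{\alpha b}+[k-c]_{\alpha c},
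\]
because $G$ is nondecreasing and equals $\alpha bc$ from $ac$ onward. If $\beta\delta\ge1$, then $H\ge0$ and we are done. So assume $\beta\delta<1$, whence $\alpha\le\beta<1$ and $\Pi<\alpha$.

For $2\le k\le3$ we have $[k-c]_{\alpha c}\ge n(k-c)$, since $n\le1$ and $\beta(3-c)\le1$. Therefore
\begin{equation}
\label{eq:G}
G(k)\ge\min\bigl\{nk,\ (1+n)(k-2)+(1-\alpha)(1-\beta)\bigr\}\ge2n(k-2),\qquad 2\le k\le3 .
\end{equation}
Consequently $H$ is negative exactly on an interval $(1+\Pi,k_1)$ with $k_1\le2$.

Put $\Phi(u)=\int_u^2H$. Since $f''$ is nonnegative and nondecreasing on $[1,2]$, integration by parts shows that, for continuous $g$,
\begin{equation}
\label{eq:tails}
\int_u^2g\ge0\ \text{ for all }u\in[1,2]\quad\Longrightarrow\quad\int_1^2gf''\ge0 .
\end{equation}

\emph{Case 1: $ac\ge2$ and $b\ge11/8$.} Let $A=2-a$, $B=2-b$, $C=2-c$. For $0\le x\le1$,
\[
H(2-x)=\Pi-1+x+(A-x)_++[B-x]_{\alpha b}+(C-x)_+ .
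\]
For $0\le w\le1$, the integrals of the last three terms over $[0,w]$ are at least
\[
Aw-\tfrac12w^2,\qquad B\alpha w-\tfrac12\alpha^2w^2,\qquad Cnw-\tfrac12n^2w^2,
\]
respectively. To see this, restrict the integrals to $[0,w]$, $[0,\alpha w]$, $[0,nw]$ and drop the positive parts. This leaves only the middle term when $\alpha b<B$. Its integral over $[0,B]$ is then $\int_0^{\alpha b}(B-x)\,dx$, which suffices if $w\ge B$. If $w<B$, monotonicity of the integrand gives the lower bound
\[
\frac wB\int_0^{\alpha b}(B-x)\,dx\ge\frac{w\alpha b}{2}\ge B\alpha w,
\]
where we used $b\ge4/3$.

Since $A+\alpha B+nC=1-\Pi$, summing yields
\[
\Phi(2-w)\ge-\tfrac12\mu w^2,\qquad \mu:=\alpha^2(1+\beta^2).
\]
Thus \eqref{eq:tails} applies to $g(k)=H(k)-\mu(k-2)$.

On $[2,13/5]$ we have $g\ge0$ pointwise. Indeed, $\mu\le2n$, so \eqref{eq:G} handles $G$, while
\[
abc-k\ge2\beta-\tfrac35\ge\tfrac35\beta^2(1+\beta^2)\ge\mu(k-2).
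\]
The middle inequality holds at $\beta=3/8$ and $\beta=1$, and between them by convexity. Finally $\delta\ge\sqrt2-1$ and $\beta\le\min\{1,\delta\}$, so $\Pi/\mu\ge\delta/(1+\beta^2)\ge1/3$. Hence $\Lambda f$ is at least $\mu$ times the left side of \eqref{eq:moment}.

\emph{Case 2: $ac<2$ or $b<11/8$.} Here $ab<2$. By \eqref{eq:tails} and the sign pattern of $H$, it suffices to prove $\Phi(1+\Pi)\ge0$. If $abc\le2$, applying $\Lambda$ to $(r-1)^2/2$ gives
\[
\Phi(1+\Pi)=\tfrac12\Pi\bigl((a+1)(b+1)(c+1)-2-\Pi\bigr)>0 .
\]
If $abc>2$, integration of \eqref{eq:H} gives
\[
\Phi(1+\Pi)=n(c-ab)+\tfrac12n^2c(2-c)+\int_1^2E,\qquad E(k):=[k-c]_{\alpha c}-(k-bc)_+ .
\]
For $c\ge2$ the integral vanishes. The rest is at least $n(c-2)(1-nc/2)\ge0$, since $nc=n+\Pi<2$.

For $c<2$ it remains to show that $\int_c^2E\ge n(ab-c)$. Suppose first that $ac\ge2$. Then $b<11/8$, so $2-ab\ge7/64\ge n/2$, and
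\[
\int_c^2E=\tfrac12(2-c)^2\ge n(2-c)-\tfrac12n^2\ge n(ab-c).
\]
Suppose instead that $ac<2$. On $[c,abc]$ the function $E$ changes sign at most once, from positive to negative. Hence
\[
\int_c^2E\ge\min\Bigl\{\int_c^{ac}E,\int_c^{abc}E\Bigr\}
=\min\bigl\{\tfrac12\alpha^2c^2,\ c^2n(1-\tfrac n2)\bigr\}=\tfrac12\alpha^2c^2 .
\]
This is at least $n(ab-c)$, because $ab-c\le\alpha c$ and $\beta\le c/2$.
\end{proof}

\begin{lemma}[Shape of the critical profile]
\label{lem:shape}
For $\lambda\ge6$, the function $f(r)=z_{s_0}(\log r)$ satisfies the hypotheses of Lemma~\ref{lem:hinge}.
\end{lemma}

\begin{proof}
At $r=1$ we have $t=2/\rho$, and $t$ increases with $r$. By \eqref{eq:rec},
\[
f'=\frac{ft}{r}>0,\qquad f''=\frac{f\,t(1-t)(\rho t-2)}{r^2}\ge0 .
\]
For $r>1$, equation \eqref{eq:ode} gives
\[
\frac{rf'''}{f''}=t-2+(\rho t-1)(2-3t)+\frac{2(1-t)(\rho t-1)}{\rho t-2}\ge(\rho t-1)(2-3t)-t .
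\]
The right side is concave in $t$. Since $\rho\ge7$, it is positive at $t=2/\rho$ and at $t=3/5$. At the point where $t=3/5$ we have $f^\lambda=s_0(3\lambda/2-1)\ge40/7$, and \eqref{eq:inner} gives
\[
\Bigl(\frac r2\Bigr)^{\lambda}=f^\lambda\,\frac{(1-2/(3\lambda))^\lambda}{(1+1/\lambda)^\lambda}\ge\frac{40}{7e}\Bigl(\frac89\Bigr)^6>1 .
\]
Thus $t<3/5$ on $[1,2]$, and $f''$ increases there.

To check \eqref{eq:moment}, put $K=13/5$, $\kappa=1/(1+s_0)=\rho/(2\lambda)$, and $u=s_0f(K)^{-\lambda}$. Then
\[
f(K)=\kappa K(1+u),\qquad f'(K)=\kappa\frac{(1+u)^2}{1+\rho u}\ge\kappa\bigl(1-(\lambda-1)u\bigr).
\]
Since $f(K)\ge\kappa K$ and $(1+1/\lambda)^\lambda\ge5/2$, we also have $\lambda\kappa u\le\frac15(\lambda-1)1.3^{-\lambda}$. The left side of \eqref{eq:moment} equals $\frac43f'(1)+(K-2)f'(K)-f(K)+1$. After multiplication by $\lambda$, it is at least
\[
\frac{8\lambda}{3\rho}-1-\lambda\kappa u\Bigl(2+\frac{3\lambda}5\Bigr)\ge\frac97-\psi(\lambda),\qquad
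\psi(\lambda):=\frac{(\lambda-1)(3\lambda+10)}{25\cdot1.3^{\lambda}} .
\]
The function $\log\psi$ is concave. Its derivative is below $0.045$ at $6$ and negative at $8$, and $\psi(6)<1.161$. Hence $\psi\le1.161\,e^{0.09}<9/7$ on $[6,\infty)$.
\end{proof}

\begin{theorem}[Three-event support invariance]
\label{thm:three}
For $\gamma=1$ and every $\lambda>0$, every market with at most three events is invariant.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:criterion} and the proof of Corollary~\ref{cor:two}, we need only show that third differences of $z_s$ at $0$ are positive when $s>0$. Recall that $P_3=t^3+v\,(3t+v')$, where now
\[
3t+v'=5t-1+\rho t(2-3t).
\]
For $1/\rho\le t\le2/3$ this is at least $2t+1$. So $P_3>0$ on that range, for every $\lambda$.

Suppose $\lambda\le6$. On $[2/3,1]$ we have
\[
-(3t+v')\le21t^2-19t+1\le18(t-5/6)_+,
\]
the second inequality following by convexity from the values at $2/3$, $5/6$, and $1$. Thus $P_3>0$ for $t\le5/6$. For $t>5/6$, the bound $18(1-t)(t-5/6)\le1/8$ gives $P_3\ge t\bigl(t^2-(7t-1)/8\bigr)>0$. Hence $z_s'''>0$ everywhere.

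Suppose $\lambda>6$, and write $z=z_{s_0}$. By Lemma~\ref{lem:gap}, there is $x_0<0$ with $z(x_0)^{-\lambda}=s/s_0$. Substitution in \eqref{eq:inner} shows that $z_s(x)=z(x_0+x)/z(x_0)$. For $0\le j\le3$ and positive steps, put
\[
C_j(x;\theta_1,\dots,\theta_j):=\Delta_{\theta_1}\cdots\Delta_{\theta_j}z^{(3-j)}(x).
\]
Lemmas~\ref{lem:hinge} and~\ref{lem:shape} give $C_3(0;\cdot)\ge0$. Dividing by steps and letting them tend to zero gives $C_j(0;\cdot)\ge0$ for every $j$.

We claim that $C_j(x;\cdot)>0$ for $x<0$. For $j=0$ this holds because $t<2/\rho<2/3$ there. For $j\ge1$, the number $C_j(x;\cdot)$ is the integral of $C_{j-1}$ over $[x,x+\theta_j]$. The part to the left of $0$ is positive by induction. The part to the right, if there is one, equals $C_j(0;\theta_1,\dots,\theta_{j-1},x+\theta_j)\ge0$. Taking $j=3$ and $x=x_0$ completes the proof.
\end{proof}

\begin{theorem}[Failure with four events]
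\label{thm:four}
For $\gamma=1$ and every $\lambda\ge20$, some market of four identical two-way events is not invariant.
\end{theorem}

\begin{proof}
Give the first outcome of each event price $q\in(0,1)$ and probability $p=2q/(1+q)$. Give the second any price $q'\in(1-q,1)$. Then $\tau_\ell=1/(1+q)$, only the first outcome is active, and its log-edge is $\log2$. The number $N$ of winning active legs is $\mathrm{Bin}(4,q)$ under $\QQ$ and $\mathrm{Bin}(4,p)$ under $\PP$.

We choose $q$ so that $s=3$. The values $w_j=z_3(j\log2)$ satisfy
\[
w_0=1,\qquad w_j=2^{j-2}\bigl(1+3w_j^{-\lambda}\bigr).
\]
From $w_1>1$ we get $w_1^{-\lambda}=(2w_1-1)/3>1/3$, so $w_1<3^{1/\lambda}$. It follows that $\lambda(w_1-1)<1.2$ and $w_1^{-\lambda}<0.4$. Next, $w_2<7/6$ because $(7/6)^{20}>18$. Finally $2<w_3<2.01$ and $0<w_4-4<4(w_3-2)$.

The function $R(q)=(\EQ w_N)^\lambda\,\EP w_N^{-\lambda}$ is smooth on $[0,1]$, with $R(0)=R(1)=1$. The estimates above give
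\begin{align*}
R'(0)&=4\bigl(\lambda(w_1-1)-2(1-w_1^{-\lambda})\bigr)<0,\\
-R'(1)&=4\lambda(w_3/w_4-1)+2\bigl((w_4/w_3)^\lambda-1\bigr)>0 .
\end{align*}
Hence $R(q)=1$ for some $q\in(0,1)$. For this $q$, Lemma~\ref{lem:relaxed} gives $W^\circ=c_0w_N$. The four-leg Kelly ticket has
\[
D_T=(w_4-4w_3)+6w_2-4w_1+1<-4+7-4+1=0,
\]
and Proposition~\ref{prop:criterion} applies.
\end{proof}

\begin{remark}[The constraint can also add tickets]
In this example, if $q'$ is close enough to $1-q$, every optimizer buys a ticket with an inactive leg. Indeed, since $D_T<0$, the best value attainable with Kelly tickets is strictly below the relaxed value, and neither depends on $q'$. Choose $W$ near $W^\circ$ that beats the former value and satisfies both relaxed constraints strictly. The cost of buying $W$ with four-leg tickets tends to $\EQ W<1$ as $q'\downarrow1-q$.
\end{remark}

\section{CRRA utility: a cap on ticket length}
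\label{sec:cap}

We return to general $\gamma$. The first step is to show that some derivative of the inner solution has the wrong sign.

\begin{lemma}[A negative derivative]
\label{lem:negative}
If $s>0$ and $\gamma\ne\rho$, then $z_s^{(j)}(0)<0$ for some $j$.
\end{lemma}

\begin{proof}
Suppose not. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive end of its interval of convergence. Since $z_s$ is analytic on $\mathbb R$, it therefore extends to an entire function. Then $t=z_s'/z_s$ is meromorphic and satisfies $t'=v(t)$, with $v$ cubic. A pole of order $k$ would require $k+1=3k$, so $t$ is entire. It is nonconstant because $t(0)$ lies strictly between $1/\rho$ and $1/\gamma$. By uniqueness for the differential equation, $t$ omits the three zeros of $v$. This contradicts Picard's little theorem.
\end{proof}

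\begin{proposition}[No effective constraint preserves every support]
\label{prop:never}
Suppose the unconstrained CRRA optimizer of some market violates the risk constraint. Then appending finitely many two-way events produces a market that is not invariant.
\end{proposition}

\begin{proof}
The hypothesis implies $z_s\ne z_0$, so $s>0$ and $\gamma\ne\rho$. Take $j$ from Lemma~\ref{lem:negative}. Append $j$ overround two-way events whose active outcomes have price $1/2$ and probability $e^\theta/(1+e^\theta)$, so that their log-edge is $\theta$.

As $\theta\downarrow0$, the relaxed optimizer converges to the original one, by compactness, strict feasibility, and uniqueness. Its parameter $s(\theta)$ converges to $s$. Indeed, at a state with $r=e^\xi>1$ and $z=W^\circ/c_0$, equation \eqref{eq:inner} gives $s=(rz^{-\gamma}-1)/(1-rz^{-\rho})$, and the denominator is nonzero because $\gamma\neq\rho$. The ticket made of the $j$ new active legs therefore has $D_T/\theta^j\to z_s^{(j)}(0)<0$.
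\end{proof}

Once some $D_T$ is negative, the relaxed profile cannot be bought, and Proposition~\ref{prop:criterion} no longer identifies the support. We now determine it at low edges.

\begin{definition}[The cap]
For $\lambda>2\gamma-1$, put
\[
s_0:=1-\frac{2\gamma}{\rho},\qquad a_j:=z_{s_0}^{(j)}(0)=P_j(2/\rho),\qquad
J(\gamma,\lambda):=\min\{j:a_{j+1}<0\}.
\]
The pair $(\gamma,\lambda)$ is \emph{regular} if $a_1,\dots,a_J$ are nonzero, and hence positive.
\end{definition}

By Lemma~\ref{lem:negative} and the positivity of $P_1$ and $P_2$, we have $2\le J<\infty$. For each $\gamma$, all but countably many $\lambda>2\gamma-1$ give regular pairs. To see this, substitute $\sigma=\rho t$ in \eqref{eq:rec}. For $j\ge1$ the quantity $\rho a_j$ becomes a polynomial in $1/\rho$. Its constant term is $\sigma^{(j-1)}(0)$, where $\sigma'=\sigma(\sigma-1)$ and $\sigma(0)=2$. This term is positive because $\sigma(x)=2/(2-e^x)$. The same observation shows that $J\to\infty$ as $\lambda\to\infty$ with $\gamma$ fixed.

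\begin{theorem}[Exact low-edge support]
\label{thm:cap}
Let $\lambda>2\gamma-1$, with $(\gamma,\lambda)$ regular. There is $\varepsilon_0>0$, depending only on $(\gamma,\lambda)$, with the following property. Consider a market with any number of events, such that
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item each event $\ell$ has exactly one active outcome, with log-edge $\theta_\ell$;
\item $\varepsilon:=\sum_\ell\theta_\ell\le\varepsilon_0$;
\item each inactive outcome satisfies $\tau_\ell/L_{\ell i}\ge1+\varepsilon^2$.
\end{enumerate}
Then \eqref{eq:primal} has a unique optimizer, and its support is
\[
\{T\in\K:\ |T|\le J(\gamma,\lambda)\}.
\]
\end{theorem}

\begin{proof}
We construct a profile that uses only short tickets, calibrate it, and then verify the KKT inequalities for all other tickets. Fix a compact interval $I\subset(0,\infty)$ with $s_0$ in its interior, on which the functions $a_j(s):=z_s^{(j)}(0)$, $1\le j\le J+1$, do not vanish. Below, $a_j$ means $a_j(s)$. All implied constants depend only on $(\gamma,\lambda)$, and $\varepsilon_0$ is taken small relative to them.

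\emph{Step 1: a norm with constants independent of $m$.} Let $X_\ell$ indicate the active outcome of event $\ell$, and let $q_\ell$ be its price. Under $\QQ$ the $X_\ell$ are independent Bernoulli variables with means $q_\ell$, and $\xi=\sum_\ell\theta_\ell X_\ell$. We identify Kelly tickets with subsets of $\{1,\dots,m\}$, and functions on $\{0,1\}^m$ with multilinear polynomials. Put $\partial_\ell g=g|_{X_\ell=1}-g|_{X_\ell=0}$, $\partial_S=\prod_{\ell\in S}\partial_\ell$, and $\theta_S=\prod_{\ell\in S}\theta_\ell$. Define
\[
M_j(g):=\varepsilon^j\max_{|S|=j}\frac{\|\partial_Sg\|_\infty}{\theta_S},\qquad
\|g\|:=\sum_{j=0}^{J+1}\frac{M_j(g)}{j!},
\]
with $M_j=0$ for $j>m$. The discrete product rule gives
\[
\|\partial_S(g_1g_2)\|_\infty\le\sum_{S'\subseteq S}\|\partial_{S'}g_1\|_\infty\|\partial_{S\setminus S'}g_2\|_\infty .
\]
Hence the norm is submultiplicative. Also $\|1\|=1$ and $\|\xi\|=2\varepsilon$.

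The orthogonal projection in $L^2(\QQ)$ onto polynomials of degree at most $J$ is
\[
\T g=\sum_{|S|\le J}\EQ[\partial_Sg]\prod_{\ell\in S}(X_\ell-q_\ell).
\]
Since $\sum_{|S|=i}\theta_S\le\varepsilon^i/i!$, we have $M_j(\T g)\le\sum_{i\le J-j}M_{j+i}(g)/i!$. Therefore $\|\T g\|\le2^J\|g\|$.

\emph{Step 2: stationarity on short tickets.} Let $\pi_s$ be the Taylor polynomial of $z_s$ at $0$ of degree $J$. The function $F_s(x,u)=e^xh_s(\pi_s(x)+u)-1$ is holomorphic and bounded on a fixed polydisc about the origin, uniformly in $s\in I$. Since $h_s'(1)=-1/a_1$,
\begin{equation}
\label{eq:F}
a_1F_s(x,u)=\frac{a_{J+1}}{(J+1)!}x^{J+1}-u+N_s(x,u),
\end{equation}
where every monomial of $N_s$ is divisible by $x^{J+2}$, $xu$, or $u^2$.

By submultiplicativity, these power series can be evaluated and estimated termwise at functions of small norm. On polynomials $u$ of degree at most $J$, consider the map
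\[
u\longmapsto u+a_1\T F_s(\xi,u)=\T\Bigl[\frac{a_{J+1}}{(J+1)!}\xi^{J+1}+N_s(\xi,u)\Bigr].
\]
For a suitable constant $C$, it sends the ball $\|u\|\le C\varepsilon^{J+1}$ into itself, with Lipschitz constant $O(\varepsilon)$. It therefore has a fixed point $u_s$, which is continuous in $s$. Put
\[
Z=\pi_s(\xi)+u_s,\qquad g=e^\xi h_s(Z)-1 .
\]
Then $Z$ has degree at most $J$, $\T g=0$, and $\|g\|=O(\varepsilon^{J+1})$.

If $|S|=j$, then $\partial_S\xi^j=j!\,\theta_S$, and $\partial_S$ annihilates polynomials of lower degree. For $j\le J$ we have $\|Z-\sum_{i\le j}a_i\xi^i/i!\|=O(\varepsilon^{j+1})$, and in \eqref{eq:F} we have $\|N_s(\xi,u_s)\|=O(\varepsilon^{J+2})$. Thus, everywhere on the cube,
\begin{align}
\partial_SZ&=\theta_S\bigl(a_{|S|}+O(\varepsilon)\bigr)>0, && |S|\le J,\label{eq:pos}\\
\partial_Sg&=\theta_S\bigl(a_{J+1}/a_1+O(\varepsilon)\bigr)<0, && |S|=J+1.\label{eq:neg}
\end{align}

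\emph{Step 3: calibration.} Let $W=Z/\EQ Z$, $R(s)=\EP W^{-\lambda}$, and $Y=\log Z$. Then
\[
\log R(s)=\lambda\log\EQ e^Y+\log\EQ e^{\xi-\lambda Y}-\log\EQ e^\xi .
\]
Put $V=\Var_\QQ\xi=\sum_\ell q_\ell(1-q_\ell)\theta_\ell^2>0$. Since $\|Y-a_1\xi\|=O(\varepsilon^2)$, we have $\partial_\ell(Y-a_1\xi)=O(\varepsilon\theta_\ell)$. The Efron--Stein inequality \cite{ES}, in the form
\[
\Var_\QQ G\le\sum_\ell q_\ell(1-q_\ell)\EQ(\partial_\ell G)^2,
\]
gives $\Var_\QQ(Y-a_1\xi)=O(\varepsilon^2V)$. Moreover, if $\|G\|_\infty=O(\varepsilon)$, then
\[
\log\EQ e^G=\EQ G+\tfrac12(1+O(\varepsilon))\Var_\QQ G .
\]
The means cancel in $\log R(s)$, leaving
\[
\log R(s)=\frac V2\bigl(\lambda a_1^2+(1-\lambda a_1)^2-1+O(\varepsilon)\bigr)
=\frac V2\bigl(\lambda a_1(\rho a_1-2)+O(\varepsilon)\bigr).
\]
The function $a_1(s)=(1+s)/(\gamma+\rho s)$ is strictly decreasing and equals $2/\rho$ at $s_0$. So $\log R$ has opposite signs at the ends of $I$. Fix $s\in I$ with $R(s)=1$.

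\emph{Step 4: reduced costs.} The profile $W$ is bought by holding $y_S=\partial_SZ(0)/\EQ Z$ units of each Kelly ticket $S$ with $|S|\le J$. These holdings are positive by \eqref{eq:pos}, and they cost $\EQ W=1$. Take the risk multiplier $\eta=s(\EQ Z)^{\gamma-\rho}/\lambda$. Then $W^{-\gamma}+\eta\lambda W^{-\rho}$ is a constant multiple of $h_s(Z)$. For a suitable budget multiplier $\nu>0$, the derivative of the Lagrangian of \eqref{eq:primal} in $y_T$ is therefore
\begin{equation}
\label{eq:reduced}
\nu\Bigl(\QQ(T)\bigl(1+\EQ[g\mid T]\bigr)-q_T\Bigr).
\end{equation}

If $T$ has an inactive leg, then $q_T\ge(1+\varepsilon^2)\QQ(T)$ by (c). Since $J\ge2$, we have $\|g\|_\infty=O(\varepsilon^3)$, so \eqref{eq:reduced} is negative.

If $T\in\K$, then \eqref{eq:reduced} has the sign of $\EQ[g\mid T]$. For $w\in[0,1]$, let $\mathbb E_w$ be expectation under the product law in which $X_\ell$ has mean $q_\ell+w(1-q_\ell)$ for $\ell\in T$ and mean $q_\ell$ otherwise. The polynomial $\phi(w)=\mathbb E_wg$ satisfies $\phi(1)=\EQ[g\mid T]$ and
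\[
\phi^{(j)}(w)=j!\sum_{S\subseteq T,\ |S|=j}\ \prod_{\ell\in S}(1-q_\ell)\ \mathbb E_w\,\partial_Sg .
\]
Because $\T g=0$, we have $\phi^{(j)}(0)=0$ for $j\le J$. If $|T|\le J$, this forces $\phi\equiv0$. If $|T|>J$, then $\phi^{(J+1)}<0$ on $[0,1]$ by \eqref{eq:neg}, and Taylor's theorem gives $\phi(1)<0$.

The KKT conditions thus hold, with strict inequality off the claimed support, so $y$ is optimal. Every optimizer has the same wealth by strict concavity, and vanishes off this support by complementary slackness. Linear independence of the Kelly tickets gives uniqueness.
\end{proof}

\section{Numerical examples}
\label{sec:examples}

Both examples use $m$ two-way events in which each side has price $0.55$ and the first side has probability $p>0.55$. Then
\[
\theta_\ell=\log\frac{9p}{11(1-p)},\qquad \frac{\tau_\ell}{L_{\ell2}}=\frac{11}{9}.
\]
Conditions (a)--(c) of Theorem~\ref{thm:cap} hold once $m(p-0.55)$ is below a constant depending only on $(\gamma,\lambda)$.

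\begin{example}[A five-leg cap]
Take $\gamma=1$ and $\lambda=2$, the parameters of the example in \cite{LongRisk}. Then $s_0=1/3$, and \eqref{eq:inner} becomes $e^x=4z^3/(3z^2+1)$. With $u=\frac23(e^x-1)$, series inversion gives
\[
z=1+u+\frac{u^3}{12}-\frac{u^4}{8}+\frac{7u^5}{48}-\frac{u^6}{6}+O(u^7).
\]
Either this expansion or \eqref{eq:rec} yields
\[
(a_1,\dots,a_6)=\Bigl(\frac23,\ \frac23,\ \frac{22}{27},\ \frac{26}{27},\ \frac{182}{243},\ -\frac{118}{243}\Bigr).
\]
The pair is regular and $J=5$. At low edges the constrained bettor buys every Kelly ticket with at most five legs and nothing else. With thirty events, that is $174{,}437$ of the $2^{30}$ Kelly tickets, counting cash.
\end{example}

\begin{example}[Singles and doubles only]
\label{ex:doubles}
Take $\gamma=8$ and $\lambda=17$. At $t=2/\rho=1/9$ we have $v=1/81$ and $v'=-5/9$, so
\[
(a_1,a_2,a_3)=\Bigl(\frac19,\ \frac2{81},\ -\frac1{729}\Bigr).
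\]
Thus $J=2$, the smallest possible cap. With $m=3$ and low edges, the unconstrained bettor buys the treble and the constrained bettor does not. Corollary~\ref{cor:two} therefore cannot be extended to three events.
\end{example}

\section{Conclusion}

On the full multiplicative parlay menu, support invariance for all $\lambda$ extends from one event to exactly three for logarithmic utility, and to exactly two for the CRRA family. Both limits are set by the higher differences of the one-event inner solution. Under the low-edge hypotheses of Theorem~\ref{thm:cap}, the first negative derivative of that solution determines the entire support, and the drawdown surrogate acts as a limit on the number of legs.

We have not found the least $\lambda$ for which four events suffice in the logarithmic case. We also leave open the low-edge support when an event has several active outcomes.

\begin{thebibliography}{10}

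\bibitem{BRB}
E.~Busseti, E.~K. Ryu, and S.~Boyd, Risk-constrained Kelly gambling, arXiv:1603.06183, 2016.

\bibitem{CK}
J.~Cvitani\'c and I.~Karatzas, Convex duality in constrained portfolio optimization, \emph{Annals of Applied Probability} \textbf{2} (1992), 767--818.

\bibitem{ES}
B.~Efron and C.~Stein, The jackknife estimate of variance, \emph{Annals of Statistics} \textbf{9} (1981), 586--596.

\bibitem{GJK08}
A.~Grant, D.~Johnstone, and O.~K. Kwon, Optimal betting strategies for simultaneous games, \emph{Decision Analysis} \textbf{5} (2008), 10--18.

\bibitem{GJK19}
A.~Grant, D.~Johnstone, and O.~K. Kwon, A probability scoring rule for simultaneous events, \emph{Decision Analysis} (2019), doi:10.1287/deca.2019.0393.

\bibitem{Kelly}
J.~L. Kelly, Jr., A new interpretation of information rate, \emph{Bell System Technical Journal} \textbf{35} (1956), 917--926.

\bibitem{LongSupport}
C.~D. Long, Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets, arXiv:2603.24064, 2026.

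\bibitem{LongParlay}
C.~D. Long, Optimal parlay wagering and Whitrow asymptotics: a state-price and implicit-cash treatment, arXiv:2603.26620, 2026.

\bibitem{LongRisk}
C.~D. Long, Risk-constrained Kelly for mutually exclusive outcomes: CRRA support invariance and logarithmic one-dimensional calibration, arXiv:2604.11577, 2026.

\bibitem{MSZ}
O.~Mostovyi, M.~S\^irbu, and T.~Zariphopoulou, On the analyticity of the value function in optimal investment and stochastically dominant markets, preprint, 2020.

\end{thebibliography}

\end{document}
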